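# Transporting a Flat Score: The Lottery Limit of Fair Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) can be made to satisfy demographic parity by transporting its decision function to a Wasserstein barycenter. Cui et al. (2025) apply this construction to outcome weighted learning with a Gaussian kernel. The transport ranks individuals by their fitted scores, although the learner is trained only to find the correct sign. We ask whom the resulting rule treats in large samples. The answer rests on a flatness property of the hinge loss. Despite noisy outcomes, the fitted score lies within $\exp(-n^{c})$ of $\pm1$ away from the decision boundary and the edge of the support. This holds under the usual polynomial tuning, in every dimension and without smoothness assumptions, and our exponent is exact for small bandwidths. Hence any polynomially small tie-breaking noise determines the ranks. We derive the limits of the fair ITR and of the trade-off ITR. With one draw of noise, the fair ITR becomes a lottery that ignores the size of the treatment effect. When several draws are averaged, demographic parity itself can fail.

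## 1 Introduction

Estimators of an optimal ITR fall into two broad families. Regression methods estimate the conditional average treatment effect (CATE) and take its sign (Qian and Murphy, 2011). Classification methods estimate the sign directly. The best known of these is outcome weighted learning (OWL), a weighted support vector machine (Zhao et al., 2012).

Either kind of rule may treat protected groups at different rates. In regression, the closest predictor satisfying demographic parity is obtained by transporting the groupwise score distributions to their barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Thresholding the transported regression function gives an optimal fair classifier (Gaucher et al., 2023). Cui et al. (2025) transport an arbitrary optimal decision function, and blend the result with the original to reach a chosen level of disparate impact. Their nonlinear experiments and their application use OWL with a Gaussian kernel.

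Their theory, however, requires the limiting score to have a density, while the hinge loss targets a function with two values (Lin, 2002; Zhang, 2004). The ranks used by the transport therefore come from a competition between estimation error and the noise added to break ties. To find the limit of the rule, one must know which is larger.

Earlier work settles this only when the noise is fairly large. Support vector machine scores converge in probability to $\pm1$ (Steinwart, 2003), with known consequences for probability estimation (Bartlett and Tewari, 2007; Vovk et al., 2015). They also show a Gibbs effect near the decision boundary (Wahba, 2006). Bounds on the excess hinge risk give polynomial rates (Steinwart and Scovel, 2007; Zhao et al., 2012). Exponential rates are known under a global margin condition, but they concern the sign of the score (Koltchinskii and Beznosova, 2005; Cabannes and Vigogna, 2023). We know of no earlier superpolynomial bound on the value of a kernel score fitted to noisy data.

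This paper proves such a bound and uses it to identify the fair rule. Its contributions are the following.

(i) With bandwidth $h$ in dimension $d$, the error of the OWL score at depth $\delta$ inside a region of constant optimal treatment is at most
$$n^C\exp\big[-c\min\{(\delta/h)^{2/3},\,(nh^d/\log n)^{2/d}\}\big].$$

(ii) When $h=n^{-a}$ with $3/(4d)\le a<1/d$, a lower bound matches this exponent up to logarithmic factors, for every distribution covered by (i).

(iii) We find the limits of the fair and trade-off estimators for every polynomially small noise level. Taking the noise smaller than any known risk bound does not restore an informative ranking.

(iv) We compute the limiting value loss and disparate impact. Averaging over the noise can undo the fairness correction completely, or leave the rule less fair than before.

Section 2 introduces the setting and an example. Section 3 describes the estimators and their proposed limit. Section 4 states the results, Section 5 evaluates them in the example, and Section 6 discusses their scope. All proofs are in the Supplementary Material.

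## 2 Preliminaries

### 2.1 Individualized Treatment Rules

Let $Z=(X,S)$, where $X\in\mathbb R^d$ is a covariate vector and $S$ is a sensitive attribute in a finite set $\mathcal S$. Write $p_s=P(S=s)>0$, and suppose that $P(X\in B,S=s)=\int_B q_s(x)\,dx$. Let $A\in\{-1,1\}$ be the treatment, $R$ the outcome, and $W=R/P(A\mid Z)$ the outcome divided by the known propensity score. Under the usual identification assumptions, the mean outcomes and the CATE are
$$\mu_a(z)=E\{W I(A=a)\mid Z=z\},\qquad \tau=\mu_1-\mu_{-1}.$$
The optimal rule is $f^*=\operatorname{sgn}\tau$. It treats a fraction $r_s=P\{\tau(Z)>0\mid S=s\}$ of group $s$.

A decision function $g$ treats $z$ when $g(z)>0$. Its value loss and disparate impact are
$$\operatorname{Loss}(g)=E\big[|\tau(Z)|\,I\{\operatorname{sgn}g(Z)\ne f^*(Z)\}\big],\qquad 
\operatorname{DI}(g)=\min_{s,s'}\frac{P\{g(Z)>0\mid S=s\}}{P\{g(Z)>0\mid S=s'\}}.$$
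For an estimated $g$, the individual $Z$ is new, and these quantities also average over the data and the added noise. Demographic parity means $\operatorname{DI}(g)=1$. An individual is *reassigned* if $\operatorname{sgn}g\neq f^*$. A *stratum* is a set on which both $S$ and $f^*$ are fixed.

### 2.2 Motivation

**Example 1.** Applicants have an interview score $X\sim U(0,1)$, independent of $S$, with $p_0=1/4$ and $p_1=3/4$. Training is assigned by a fair coin, and the outcome is binary. A trained applicant succeeds with probability $x$. An untrained applicant succeeds with probability $1/2$ in group 0 and $1/4$ in group 1.

Here $r_0=1/2$ and $r_1=3/4$, so $\operatorname{DI}(f^*)=2/3$. The best fair rule admits everyone with $x>5/16$, and so reassigns only applicants near a decision boundary. We will see that transported OWL admits a member of group 0 with $x=0.01$ as often, in the limit, as one with $x=0.49$.

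The following definition describes where the fitted score becomes flat.

**Definition 1.** For $\eta\in(0,1)$, an open ball $B\subset[-1/\eta,1/\eta]^d$ is *$\eta$-regular for group $s$* if $\tau(\cdot,s)$ has constant sign on $B$ and, throughout $B$,
$$q_s\le 1/\eta,\qquad q_s\min\{\mu_1,\mu_{-1},|\tau|\}\ge\eta .$$
Let $\mathcal O$ be the open set of points $(x,s)$ such that $x$ lies in an $\eta$-regular ball for group $s$, for some $\eta$.

## 3 Methodology

### 3.1 Estimation Procedure

Code the groups as points at mutual distance at least one. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(z,z')=\exp\{-|z-z'|^2/(2h^2)\}$. Given $n$ independent observations, the OWL score $\widehat f=\widehat b+\widehat f_0$ is any minimizer of
$$\frac1n\sum_{j=1}^n W_j\big[1-A_j\{b+f_0(Z_j)\}\big]_+ +\lambda\|f_0\|_{\mathcal H}^2. \tag{1}$$
The intercept may be free or fixed at zero.

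We follow the construction of Cui et al. (2025). Take an independent target sample of size $N$, and add independent $U(-\sigma,\sigma)$ noise, called *jitter*, to each of its scores. Let $\widehat F_s$ and $\widehat Q_s$ be the empirical distribution and quantile functions of the jittered scores in group $s$. Let $\widehat p_s$ be the group's sample proportion. The fair decision function is
$$\widehat g(x,s)=\frac1m\sum_{l=1}^m\sum_{s'}\widehat p_{s'}\,\widehat Q_{s'}\big[\widehat F_s\{\widehat f(x,s)+\varepsilon_l\}\big], \tag{2}$$
where $\varepsilon_l=\sigma(1-2U_l)$ and $U_1,\dots,U_m$ are further independent $U(0,1)$ variables. Given a CATE estimator $\widehat\tau$ and $\alpha\ge0$, the trade-off decision function is
$$\widehat g_\alpha=(1-e^{-\alpha|\widehat\tau|})\widehat f+e^{-\alpha|\widehat\tau|}\,\widehat g .$$
In particular, $\widehat g_0=\widehat g$.

### 3.2 The Lottery Decision Function

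Give an individual $z=(x,s)$ the $m$ tickets
$$V_l=\begin{cases}r_sU_l,&\tau(z)>0,\\ r_s+(1-r_s)U_l,&\tau(z)<0.\end{cases}$$
Define
$$\Lambda(v)=\sum_{s'}p_{s'}\operatorname{sgn}(r_{s'}-v),\qquad G(z)=\frac1m\sum_{l=1}^m\Lambda(V_l),$$
$$G_\alpha=(1-e^{-\alpha|\tau|})f^*+e^{-\alpha|\tau|}G .$$
The function $G$ depends only on the jitter and the individual's stratum.

## 4 Theoretical Results

Put
$$T_n=\min\{h^{-2/3},\,(nh^d/\log n)^{2/d}\}.$$
We use the following conditions, with limits taken as $n\to\infty$.

- **(A1)** $0\le W\le M$.
- **(A2)** $\lambda/h^d\to0$, $T_n/\log n\to\infty$, and $\lambda\ge n^{-C_0}$ for some $C_0$.
- **(A3)** $P(Z\in\mathcal O)=1$, and $0<r_s<1$ for all $s$.
- **(A4)** $N\to\infty$, $\sigma\to0$, and $\log(1/\sigma)=o(T_n)$.
- **(A5)** $\widehat\tau(Z)\to\tau(Z)$ in probability.

Condition (A2) holds for $h=n^{-a}$ and $\lambda=n^{-a'}$ whenever $0<ad<\min(1,a')$. This includes the polynomial schedules behind the risk bounds of Zhao et al. (2012). The first part of (A3) holds if $q_s$ and $\mu_{\pm1}$ are almost everywhere continuous and $\mu_1\mu_{-1}\tau\ne0$ almost surely. Condition (A4) allows $\sigma=n^{-\gamma}$ for every $\gamma>0$, however large.

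**Theorem 1 (Flatness).** *Assume (A1) and (A2), and fix $\eta$. There are $c,C>0$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$. For every $s$ and every ball that is $\eta$-regular for group $s$, with center $x$ and radius $\delta$,*
$$|\widehat f(x,s)-f^*(x,s)|\le n^C\exp\left[-c\min\left\{\Big(\frac\delta h\Big)^{2/3},\Big(\frac{nh^d}{\log n}\Big)^{2/d}\right\}\right].$$
*Consequently, for every compact $\mathcal K\subset\mathcal O$ there is $c>0$ such that, for large $n$ and with the same probability,*
$$\sup_{\mathcal K}|\widehat f-f^*|\le e^{-cT_n}.$$

The event in Theorem 1 does not involve $(\lambda,h)$. The result therefore covers cross-validation over any set of values on which (A2) holds uniformly. Taking $W\equiv1$ gives the same theorem for the ordinary support vector machine.

The outcome noise has so little effect because the hinge loss has a corner at its target. A related phenomenon is the exact recovery of band-limited signals by $L^1$ fitting (Donoho and Logan, 1992). In our setting the target is discontinuous and the fit is analytic, so errors made at the decision boundary spread everywhere. The main task is to bound that spread.

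**Theorem 2 (Lower bound).** *Assume (A1), (A2) and $h^2n^{1/d}\log^3n\to0$. For every closed ball $B$ of positive radius with $B\times\{s\}\subset\mathcal O$, with probability tending to one,*
$$\sup_{x\in B}|\widehat f(x,s)-f^*(x,s)|\ge\exp\{-6(nh^d)^{2/d}\log^6n\}.$$

For $h=n^{-a}$ with $3/(4d)\le a<1/d$, the two theorems give
$$\sup_{x\in B}|\widehat f(x,s)-f^*(x,s)|=\exp\{-n^{2/d-2a+o_P(1)}\}.$$

Flatness limits every rule that is computed from jittered scores, whether or not it uses optimal transport.

**Proposition 1.** *Assume (A1), (A2) and (A4), and let $m$ grow at most polynomially in $n$. Consider any data-dependent rule that sees an individual only through $s$ and the values $\widehat f(x,s)+\varepsilon_l$, $l\le m$. For each compact $\mathcal K\subset\mathcal O$ there is $c>0$ such that, with probability tending to one, any two points of $\mathcal K$ in the same stratum have treatment probabilities, given the data, within $e^{-cT_n}$ of each other.*

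The next theorem identifies the lottery that the transport selects.

**Theorem 3 (Lottery limit).** *Assume (A1)–(A5), and fix $m$ and $\alpha\geq 0$. Then*
$$\widehat g_\alpha(Z)-G_\alpha(Z)\to0\quad\text{in probability}.$$
*If $P\{G_\alpha(Z)=0\}=0$, the group treatment rates and the value loss of $\widehat g_\alpha$ converge to those of $G_\alpha$.*

**Corollary 1 (One draw).** *Under the conditions of Theorem 3, let $m=1$, and suppose that no set of groups has total probability $1/2$. Let $\bar r$ be the median of the $r_s$ with weights $p_s$. Then every group's treatment rate under $\widehat g$ tends to $\bar r$, and*
$$\operatorname{Loss}(\widehat g)\to\sum_{s:\,r_s\ne\bar r}p_s\,|r_s-\bar r|\;E\big\{|\tau(Z)|\;\big|\;S=s,\ (r_s-\bar r)\tau(Z)>0\big\}.$$
*A fair rule with the same treatment rate has strictly smaller loss, unless $|\tau|$ is almost surely constant on every stratum in this sum.*

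Each reassignment thus costs the *average* absolute effect in its stratum. The limit is a randomization of the binary decision, of the kind used by Hardt et al. (2016) for equalized odds.

**Corollary 2 (Several draws).** *Under the conditions of Theorem 3, let $\mathcal S=\{0,1\}$, $p_1>1/2$ and $r_0\ne r_1$. Put*
$$\xi=\begin{cases}(r_1-r_0)/(1-r_0),&r_0<r_1,\\ (r_0-r_1)/r_0,&r_0>r_1.\end{cases}$$
*The rule $G_\alpha$ reassigns only members of group 0 with $(r_0-r_1)\tau>0$. Apart from ties at zero, it reassigns such an individual exactly when*
$$J>\frac{m\,e^{\alpha|\tau|}}{2p_1},\qquad J\sim\operatorname{Binomial}(m,\xi).$$
*If $m/(2p_1)$ is not an integer, then $\operatorname{DI}(\widehat g)$ has a limit $\operatorname{DI}_m$ with the following properties.*

1. *$\operatorname{DI}_2<1$. For each $m\ge2$, $\operatorname{DI}_m<1$ except at finitely many values of $\xi$.*
2. *If $\xi<1/(2p_1)$, then $\operatorname{DI}_m\to\operatorname{DI}(f^*)$ as $m\to\infty$.*
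3. *If $\xi>1/(2p_1)$ and $r_0>r_1$, then $\operatorname{DI}_m\to0$ as $m\to\infty$.*

Corollary 2 does not contradict the fairness guarantee of Cui et al. (2025). That guarantee assumes convergence to a score with a density, which excludes the estimator (1).

## 5 Numerical Illustration

All limits in Example 1 have closed forms. Raising the rate of group 0 by $a_0$ and lowering that of group 1 by $a_1$ loses at least $a_0^2/8+3a_1^2/8$, with equality for threshold rules. The constraint $\operatorname{DI}\ge\rho$ requires $a_0+\rho a_1\ge(3\rho-2)/4$. Minimizing, the smallest loss at level $\rho\in[2/3,1]$ is
$$\frac{3(3\rho-2)^2}{128(3+\rho^2)}. \tag{3}$$

By Corollary 2, the limit of $\widehat g$ admits each member of group 0 with $x<1/2$ with probability
$$\xi_m=P\{\operatorname{Binomial}(m,1/2)>2m/3\}.$$
Its disparate impact is $2(1+\xi_m)/3$, and its loss is $\xi_m/32$.

**Table 1.** Large-sample limits for $\widehat g$ in Example 1, computed from these formulas.

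| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| DI | 1.000 | 0.833 | 0.792 | 0.781 | 0.705 |
| Loss $\times10^3$ | 15.63 | 7.81 | 5.86 | 5.37 | 1.80 |
| Smallest loss at that DI $\times10^3$ | 5.86 | 1.59 | 0.91 | 0.77 | 0.09 |

With five draws, a rule designed for exact parity fails the four-fifths standard in the limit.

The trade-off weight does not remove the lottery. For $m=1$, the rule $G_\alpha$ admits a random half of the members of group 0 with $-\Delta<\tau<0$, where $\Delta=\min\{1/2,\alpha^{-1}\log(3/2)\}$. Its disparate impact is $\rho=2(1+\Delta)/3$, and its loss is $\Delta^2/16$. For every $\alpha$, this is $2+2\rho^2/3$ times the minimum (3).

## 6 Discussion

The OWL score estimates $\operatorname{sgn}\tau$ so accurately that even a very small jitter determines the ranks within a stratum. Two recommendations follow. A single draw of jitter should be used, as in Chzhen et al. (2020), because averaging can destroy parity. When a CATE estimate is available, as it must be to form the trade-off weight, it is the more suitable function to transport.

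Our results are asymptotic and concern the exact minimizer of (1). They make no claim about the sample sizes in the experiments of Cui et al. (2025). They also do not cover a fixed bandwidth or the case $\sigma=0$.

We have not proved that the exponent $2/3$, which governs larger bandwidths, is optimal. The following calculation only suggests that it is. If $\omega^2/2=T+\mathrm i\pi$, convolution with the standard normal density multiplies the wave $\operatorname{Re}e^{\mathrm i\omega t}$ by $-e^{-T}$. The optimality conditions of (1) call for such a change of sign. At distance $L$ the convolved wave has size about $\exp(-T-\pi L/\sqrt{2T})$, which is largest when $T$ is of order $L^{2/3}$.

## Supplementary Material

### S1 Notation and three lemmas

Fix $\eta$ small enough that an $\eta$-regular ball exists. Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the ball in Theorem 1. Put $\kappa=\lambda/h^d$. By (A2), $\kappa\to0$, and both $1/h$ and $1/\lambda$ are at most $n^C$.

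Comparison with the zero function shows that each of the two terms in (1) is at most $M$ at $\widehat f$. The subgradient condition for $\widehat f_0$ is
$$\widehat f_0=\sum_j\nu_jK(Z_j,\cdot),\qquad \nu_j=\frac{W_jA_j\theta_j}{2\lambda n}, \tag{4}$$
where $\theta_j\in[0,1]$ equals 1 if $A_j\widehat f(Z_j)<1$ and 0 if $A_j\widehat f(Z_j)>1$.

Partition $\mathbb R^d$ into a grid of cubes of side $\ell=(C_1\log n/n)^{1/d}$. By (A2), $\ell/h\to0$. For a cube $D$ inside an $\eta$-regular ball for group $s$, let
$$H_a(D)=\frac1n\sum_jW_jI(X_j\in D,\ S_j=s,\ A_j=a).$$
Its mean is $\int_Dq_s\mu_a$. Each summand lies in $[0,M]$ and has variance at most $M^2\ell^d/\eta$. By Bernstein's inequality, a deviation larger than $\eta\ell^d/4$ has probability at most $2e^{-cn\ell^d}$, with $c$ depending only on $M$ and $\eta$. There are $O(n)$ such cubes. Hence, for $C_1$ large, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which all of them satisfy
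$$\min\{H_1,\ H_{-1},\ \operatorname{sgn}(\tau)(H_1-H_{-1})\}\ge\tfrac12\eta\ell^d,\qquad H_1+H_{-1}\le C\ell^d. \tag{5}$$

**Lemma 1.** *On $\mathcal E$, $|\widehat b|\le C\kappa^{-1/2}$.*

*Proof.* Fix one $\eta$-regular ball, for a group $s$. Merge the grid cubes into cubic blocks of common side between $h$ and $2h$. At least $ch^{-d}$ blocks lie in the ball.

In each closed block, choose a point that maximizes $|\widehat f_0(\cdot,s)|$. The Gram matrix of these points has row sums at most
$$\sum_{j\in\mathbb Z^d}e^{-(|j|_\infty-1)_+^2/2}\le C,$$
so its operator norm is at most $C$. The squared maxima therefore sum to at most $C\|\widehat f_0\|_{\mathcal H}^2\le C/\lambda$. Thus $|\widehat f_0|\le C\kappa^{-1/2}$ on at least half of the blocks.

By (5), the observations of group $s$ in these blocks with $A_j=-\operatorname{sgn}\widehat b$ have total weight $n^{-1}\sum W_j\ge c$. Each has hinge loss at least $|\widehat b|-C\kappa^{-1/2}$. The empirical risk is at most $M$, and the claim follows. ∎

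On $\mathcal E$ we therefore have
$$\Gamma:=1+|\widehat b|+\sum_j|\nu_j|\le n^C.$$

For $\zeta=t+\mathrm iy\in\mathbb C^d$, write $\zeta\cdot\zeta$ for the sum of the squared coordinates, and put $k(\zeta)=e^{-\zeta\cdot\zeta/2}$. The next two lemmas concern the entire functions
$$u(\zeta)=\beta+\sum_j\nu_jk(\zeta-t_j),\qquad v(\zeta)=e^{-\epsilon\zeta\cdot\zeta}u(\zeta), \tag{6}$$
where $\beta,\nu_j,t_j$ are real, $|\beta|+\sum_j|\nu_j|\le\Gamma$, and $0<\epsilon\le1/4$. They satisfy
$$|u(\zeta)|\le\Gamma e^{|y|^2/2},\qquad |v(\zeta)|\le\Gamma e^{-\epsilon|t|^2+|y|^2}. \tag{7}$$
Norms of $v$ are taken over $\mathbb R^d$.

Lemma 2 uses the complex-analytic description of the Gaussian kernel (Bargmann, 1961; Steinwart et al., 2006). Testing an equation against a weighted copy of its solution is the method of Agmon (1982).

**Lemma 2.** *For the functions in (6),*
$$\sum_j\nu_jv(t_j)\ge-|\beta|\,\|v\|_1-C\Gamma^2\epsilon^{-d/2}e^{-\pi/(4\sqrt\epsilon)}.$$

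*Proof.* Apply the mean value property to the entire function $v(t_j+\zeta)e^{\zeta\cdot\zeta/2}$, using the probability density $\pi^{-d}e^{-|\zeta|^2}$. Since $e^{\zeta\cdot\zeta/2-|\zeta|^2}=\overline{k(\zeta)}\,e^{-2|y|^2}$, this gives
$$v(t_j)=\pi^{-d}\iint v(\zeta)\,\overline{k(\zeta-t_j)}\,e^{-2|y|^2}\,dt\,dy .$$
By Cauchy's theorem, $\int v(t+\mathrm iy)\,dt$ does not depend on $y$. Hence
$$(2\pi)^{-d/2}\int v(t)\,dt=\pi^{-d}\iint v(\zeta)\,e^{-2|y|^2}\,dt\,dy .$$
All these integrals converge absolutely by (7). Combine the identities with coefficients $\nu_j$ and $\beta$, and take real parts:
$$\sum_j\nu_jv(t_j)+\frac{\beta}{(2\pi)^{d/2}}\int v
=\pi^{-d}\iint\cos(2\epsilon\,t\cdot y)\,|u(\zeta)|^2e^{-\epsilon|t|^2-(2-\epsilon)|y|^2}\,dt\,dy .$$

The cosine is negative only where $|t||y|\ge\pi/(4\epsilon)$. In that region,
$$\tfrac12(\epsilon|t|^2+|y|^2)\ge\sqrt\epsilon\,|t||y|\ge\frac{\pi}{4\sqrt\epsilon}.$$
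By (7), the integrand there has modulus at most
$$\Gamma^2e^{-\epsilon|t|^2-3|y|^2/4}\le\Gamma^2e^{-\pi/(4\sqrt\epsilon)}\,e^{-\epsilon|t|^2/2-|y|^2/4}.$$
Integrating this bound proves the lemma. ∎

The last lemma is a standard sampling estimate. Write $\operatorname{osc}_Dv=\sup_Dv-\inf_Dv$.

**Lemma 3.** *Let $\varrho,\Omega>0$ with $\varrho\Omega\le1$, and put $e_\Omega=\Gamma\epsilon^{-d/2}e^{-\Omega^2/8}$. For any finite family of disjoint cubes $D\subset\mathbb R^d$ with side $\varrho$ and total volume $\mathsf V$,*
$$\sum_D\varrho^d\operatorname{osc}_Dv\le C\varrho\Omega\|v\|_1+C\mathsf Ve_\Omega .$$
*Also $|v(0)|\le C\Omega^d\|v\|_1+Ce_\Omega$. The constants depend only on $d$.*

*Proof.* Shift the Fourier integral of $v$ at frequency $\omega$ to $y=-\omega/2$. By (7), its modulus is at most $\Gamma(\pi/\epsilon)^{d/2}e^{-|\omega|^2/4}$.

Fix a real Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals 1 on the unit ball. Put $\psi_\Omega(t)=\Omega^d\psi(\Omega t)$. Fourier inversion gives
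$$\|v-v*\psi_\Omega\|_\infty\le Ce_\Omega,$$
which proves the second claim.

The function $\Psi(t)=\sup_{|t'-t|\le\sqrt d}|\nabla\psi(t')|$ is integrable. With $\Psi_\Omega(t)=\Omega^d\Psi(\Omega t)$, every $t\in D$ satisfies
$$\operatorname{osc}_D(v*\psi_\Omega)\le\sqrt d\,\varrho\,\Omega\,(|v|*\Psi_\Omega)(t).$$
Integrating over $D$ and summing proves the first claim. ∎

### S2 Proof of Theorem 1

Work on $\mathcal E$. Fix an $\eta$-regular ball for group $s$, with center $x$ and radius $\delta$. Changing the signs of $A$ and $\widehat f$ if necessary, assume $\tau>0$ on the ball.

Put $L=\delta/h$. Call a quantity *negligible* if it obeys a bound of the form stated in the theorem. Negligibility is preserved by multiplication by fixed powers of $n$. Since $|\widehat f-1|\le\Gamma\le n^C$, we may assume $L\ge4\sqrt d$.

Define $u$ and $v$ by (6), summing only over $j$ with $S_j=s$, and taking
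$$t_j=(X_j-x)/h,\qquad \beta=\widehat b-1,\qquad \epsilon=L^{-4/3}.$$
All sums over $j$ in this proof are restricted in the same way. The other groups are at distance at least one, so for real $t$,
$$|\widehat f(x+ht,s)-1-u(t)|\le\Gamma e^{-1/(2h^2)}. \tag{8}$$
This error is negligible. It remains to show that $v(0)=u(0)$ is negligible.

*Step 1: the optimality conditions.* Let $\varphi_1(y)=y_-=\max(-y,0)$ and $\varphi_{-1}(y)=y$. For $y_j=\widehat f(Z_j)-1$, we claim that
$$A_j\theta_jy_j\le-\varphi_{A_j}(y_j).$$
If $A_j=1$, equality holds by the description of $\theta_j$ after (4). If $A_j=-1$, then either $\theta_j=1$ or $y_j\le-2$, and the inequality holds in both cases.

The functions $\varphi_{\pm1}$ are positively homogeneous and 1-Lipschitz. Multiply the inequality by $W_je^{-\epsilon|t_j|^2}/n$, sum, and use (8):
$$2\lambda\sum_j\nu_jv(t_j)\le-\frac1n\sum_jW_j\varphi_{A_j}\{v(t_j)\}+\text{negligible}. \tag{9}$$

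*Step 2: the empirical sum controls $\|v\|_1$.* Consider the grid cubes $D$ that meet the ball with center $x$ and radius $\delta/2$. They all lie in the regular ball. Let $D'=(D-x)/h$, a cube of side $\varrho=\ell/h$. Let $v_D$ be a value of $v$ of largest modulus on the closure of $D'$. By (5),
$$\begin{aligned}
\frac1n\sum_{X_j\in D}W_j\varphi_{A_j}\{v(t_j)\}
&\ge H_{-1}\,(v_D)_++(H_1-H_{-1})\,(v_D)_--C\ell^d\operatorname{osc}_{D'}v\\
&\ge h^d\Big\{\frac\eta2\int_{D'}|v|-C\varrho^d\operatorname{osc}_{D'}v\Big\}.
\end{aligned}$$

Outside these cubes, $|t|\ge L/2$, so $\epsilon|t|^2\ge L^{2/3}/4$. By (7), the remaining observations and the remaining part of $\|v\|_1$ contribute negligible amounts.

Apply Lemma 3 with $\Omega=c_1/\varrho$, where $c_1$ is a sufficiently small constant. Then $\Omega^2$ is a constant multiple of $(nh^d/\log n)^{2/d}$, so $e_\Omega$ is negligible. The total volume of the cubes $D'$ is at most $n^C$. Summing over the cubes gives
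$$\frac1n\sum_jW_j\varphi_{A_j}\{v(t_j)\}\ge\frac\eta4h^d\|v\|_1-\text{negligible}. \tag{10}$$

*Step 3: conclusion.* Since $\epsilon^{-1/2}=L^{2/3}$, the last term in Lemma 2 is negligible. Combining that lemma with (9) and (10) yields
$$\Big(\frac\eta4-2\kappa|\beta|\Big)h^d\|v\|_1\le\text{negligible}.$$
By Lemma 1, $\kappa|\beta|\le C\kappa^{1/2}\to0$. Hence $\|v\|_1$ is negligible. Since $\Omega^d\le n$, the second claim of Lemma 3 shows that $v(0)$ is negligible too.

Finally, let $\mathcal K\subset\mathcal O$ be compact. There are $\eta,\delta>0$ such that every point of $\mathcal K$ is the center of an $\eta$-regular ball of radius $\delta$. The factor $n^C$ is then absorbed because $T_n/\log n\to\infty$. ∎

### S3 Proof of Theorem 2

Assume $\tau>0$ on $B$. Let $B'$ be the concentric ball of half the radius. Call an observation of group $s$ *isolated* if no other observation of that group lies within distance $n^{-1/d}/\log n$ of it.

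Since $q_s$ is bounded on $B$, the total weight $n^{-1}\sum W_j$ of the non-isolated observations of group $s$ in $B'$ has expectation $O(\log^{-d}n)$. The total weight of the observations of group $s$ in $B'$ with $A_j=-1$ tends to $\int_{B'}q_s\mu_{-1}>0$. So, with probability tending to one, some isolated observation $j_0$ in $B'$ has $A_{j_0}=-1$ and $W_{j_0}\ge c$. Work on this event and on the event of Theorem 1. Then $\widehat f(Z_{j_0})>-1$, and (4) gives
$$|\nu_{j_0}|\ge c/(\lambda n).$$

Define $u$ as in Section S2, with center $X_{j_0}$. Put $\gamma_n=hn^{1/d}\log^2n$, and let $Y\sim N(0,\gamma_n^2I_d)$. For real $y$,
$$u(\mathrm iy)e^{-|y|^2/2}=\sum_{S_j=s}\nu_je^{-|t_j|^2/2+\mathrm iy\cdot t_j}+\beta e^{-|y|^2/2}.$$
Averaging over $Y$ gives
$$E_Y\{u(\mathrm iY)e^{-|Y|^2/2}\}=\sum_{S_j=s}\nu_je^{-(1+\gamma_n^2)|t_j|^2/2}+\beta(1+\gamma_n^2)^{-d/2}.$$
The term $j=j_0$ equals $\nu_{j_0}$. By isolation, the other terms of the sum total at most $M\lambda^{-1}e^{-(\log n)^2/2}$ in modulus. The last term is at most $|\beta|/(nh^d)=\kappa|\beta|/(\lambda n)$ in modulus. Both bounds are $o\{1/(\lambda n)\}$, so the expectation has modulus at least $c/n$.

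Put $\Omega=\gamma_n\log n$. The quantity being averaged is bounded by $\Gamma\le n^C$, and $P(|Y|>\Omega)$ decays faster than any power of $n$. Hence $|u(\mathrm iy)|\ge c/n$ for some $y$ with $|y|\le\Omega$.

Write $y=|y|\mathbf e$ for a unit vector $\mathbf e$. Consider $\Phi(\zeta)=u(2\Omega\zeta\mathbf e)$ on the upper half of the unit disc in $\mathbb C$. By (7), $|\Phi|\le\Gamma e^{2\Omega^2}$ there. At any point of the segment $\mathrm i[0,1/2]$, the diameter has harmonic measure at least
$$1-\tfrac4\pi\arctan\tfrac12>\tfrac13 .$$
The two-constants theorem, applied at $\mathrm i|y|/(2\Omega)$, gives
$$c/n\le\Big(\sup_{[-1,1]}|\Phi|\Big)^{1/3}\big(\Gamma e^{2\Omega^2}\big)^{2/3}.$$
Since $\Omega^2/\log n\to\infty$, we obtain $|u(t)|\ge e^{-5\Omega^2}$ at some real $t$ with $|t|\le2\Omega$.

By assumption, $h\Omega\to0$. Therefore $X_{j_0}+ht\in B$, and the error in (8) is $o(e^{-5\Omega^2})$. The theorem follows because $\Omega^2=(nh^d)^{2/d}\log^6n$. ∎

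### S4 Proofs of Proposition 1 and Theorem 3

Shifting $U(-\sigma,\sigma)$ by $y$ changes its law by at most $|y|/(2\sigma)$ in total variation. Take two points of $\mathcal K$ in the same stratum. On the event of Theorem 1, the laws of their vectors of jittered scores are within $me^{-cT_n}/\sigma$ of each other. Since $\log(m/\sigma)=o(T_n)$, Proposition 1 follows. ∎

We turn to Theorem 3. By (A3), compact subsets of $\mathcal O$ carry probability arbitrarily close to one. Theorem 1 and (A4) therefore give
$$\Delta_n:=|\widehat f(Z)-f^*(Z)|/\sigma\to0\quad\text{in probability}.$$

Let $F_s^\sigma$ be the distribution function of $f^*(Z)+\varepsilon_1$ given $S=s$. It is Lipschitz with constant $1/(2\sigma)$. Given the training data, the distribution function of a jittered score in group $s$ differs from $F_s^\sigma$ by at most
$$E\{\min(1,\Delta_n)\mid\text{training data},\,S=s\}=o_P(1).$$
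The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\|\widehat F_s-F_s^\sigma\|_\infty=o_P(1)$. For $\sigma<1$, it follows that
$$\widehat F_S\{\widehat f(Z)+\varepsilon_l\}=F_S^\sigma\{f^*(Z)+\varepsilon_l\}+o_P(1)=1-V_l+o_P(1). \tag{11}$$

Since $\sigma\to0$, the same uniform bound shows that $\widehat Q_s(1-v)\to\operatorname{sgn}(r_s-v)$ in probability for each $v\in(0,1)\setminus\{r_s\}$. By monotonicity, this convergence is uniform on compact subsets of $(0,1)\setminus\{r_s\}$. Each $V_l$ is uniform on $(0,1)$, and $\widehat p_s\to p_s$ in probability. Substituting (11) into (2) gives $\widehat g(Z)-G(Z)=o_P(1)$.

Condition (A5) and the convergence $\widehat f(Z)\to f^*(Z)$ extend this to $\widehat g_\alpha$. If $G_\alpha(Z)\ne0$ almost surely, the two signs agree with probability tending to one. The treatment rates then converge, and so does the loss, because $|\tau|\le M$. ∎

### S5 Proofs of the corollaries

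*Corollary 1.* Away from the points $r_s$, the function $\Lambda$ is positive to the left of $\bar r$ and negative to its right. So $G\neq0$ almost surely, and $G$ treats exactly when $V_1<\bar r$. Given $S=s$, the ticket $V_1$ is uniform on $(0,1)$, so the treatment rate is $\bar r$.

If $r_s>\bar r$, each member of group $s$ with $\tau>0$ is reassigned with probability $(r_s-\bar r)/r_s$. If $r_s<\bar r$, each member with $\tau<0$ is reassigned with probability $(\bar r-r_s)/(1-r_s)$. No one else is reassigned, which gives the loss.

Both probabilities lie strictly between 0 and 1. Reassigning the same mass in increasing order of $|\tau|$ is therefore strictly better whenever $|\tau|$ is not almost surely constant on the stratum. ∎

*Corollary 2.* Since $p_1>1/2$, the sign of $\Lambda(v)$ is that of $r_1-v$. Outside the stated stratum, every $\Lambda(V_l)$ therefore has the sign of $f^*$, and no one is reassigned.

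In that stratum, a ticket falls between $r_0$ and $r_1$ with probability $\xi$. In that case $\Lambda(V_l)=-(2p_1-1)f^*$, and otherwise $\Lambda(V_l)=f^*$. If $J$ counts such tickets, then
$$G_\alpha=f^*\cdot\big(1-2p_1e^{-\alpha|\tau|}J/m\big).$$
This gives the reassignment rule. It also shows that $G\ne0$ when $m/(2p_1)$ is not an integer, so Theorem 3 applies.

Parity holds in the limit exactly when $P\{J>m/(2p_1)\}=\xi$. For $m=2$, the left side is $\xi^2<\xi$. For every $m\ge2$, it is a polynomial in $\xi$ divisible by $\xi^2$, so equality holds at only finitely many values.

As $m\to\infty$, the reassignment probability tends to 0 if $\xi<1/(2p_1)$ and to 1 if $\xi>1/(2p_1)$. In the first case, the treatment rates return to $r_0$ and $r_1$. In the second case, if $r_0>r_1$, the rate of group 0 tends to zero while that of group 1 remains $r_1$. ∎
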